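# The Topological Part of Width: A Sharp Scaling Law and a Universal Library of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In Structural Learning Theory, the *width* of a problem is the least number of contractive experts that together predict its target. We ask how much of this number is forced by topology, that is, how small it can be made by deforming the target. For maps between compact connected polyhedra or manifolds, we answer this up to constant factors. With $\gamma$-Lipschitz experts and worst-case error $\varepsilon$, the least width in a nontrivial homotopy class has order $\varepsilon^{-1}(\gamma+\varepsilon)^{1-k}$ for small $\gamma$ and $\varepsilon$. Here $k$ is the dimension of the smallest skeleton of the output space into which the target can be deformed. The constants depend only on the two spaces. In fact, *one frozen library* of this size serves a representative of every such class, although there may be infinitely many classes and their least Lipschitz constants may be unbounded. We also determine how far a homeomorphic *metric slingshot* can reduce width. For a piecewise linear target with $r$-dimensional image, the reduction is from order $\varepsilon^{-r}$ to order $\varepsilon^{-1}(\gamma+\varepsilon)^{1-r}$.

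## 1 Introduction

### 1.1 Motivation: How Much of Width Is Topological?

Suppose a satellite must convert the measured direction of a beacon into a pointing direction for its antenna. The required rule is a map from one sphere to another. For robustness, it is implemented by a router and a bank of experts, each insensitive to small changes of the input. If the bank is too large, the engineer may recalibrate the sensor or bend the rule. Neither continuous adjustment changes the degree of the map. How many experts are still needed after all such adjustments? Does a rule of degree one million need more than a rule of degree one?

Li (2026a) calls the number of experts needed for a given problem its *width*, and interprets it as a count of topological obstructions. Width does change when the target is deformed, however. To isolate its topological part, we minimize it over the homotopy class of the target.

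This minimum follows a simple law. For the satellite, when $\varepsilon\le\gamma$ are small, it has order $1/(\gamma\varepsilon)$ for every nonzero degree, and the same experts can be used for all degrees.

### 1.2 Relationship to existing theory

The closest work is Li (2026a), whose topology-geometry scaling law reads $w\ge c\,\beta_1L/D_0$. It assumes that the input space has $\beta_1$ independent cycles of length at least $L$ with bounded overlap, and that all feasible cells have diameter at most $D_0$. It has no matching upper bound and gives no information on simply connected spaces. The same paper bounds how much a change of coordinates, called a metric slingshot, can increase width. Li (2026b) notes that the topology of the input space alone does not determine width. To our knowledge, the least width in a homotopy class has not been studied.

Counting *continuous* local rules is classical. It gives the genus of Schwarz (1966) and the topological complexity of Farber (2003). In learning, Xiang and Li (2020) showed that exactly four continuous experts are needed to convert rotation matrices to quaternions. These counts measure the lack of a continuous solution. Our targets are continuous, and the cost comes from contraction.

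Quantitative homotopy theory studies the case of a *single* Lipschitz map (Gromov, 1978; Berdnikov, Guth and Manin, 2022). A bound on the Lipschitz constant admits only finitely many homotopy classes. For example, a self-map of $S^n$ of degree $d$ has Lipschitz constant at least $|d|^{1/n}$. We show that this finiteness fails completely once of order $1/\varepsilon$ experts are allowed.

Our proofs use several existing ideas. The normal form in Section 4 is a geometric use of the loop group of Kan (1958), guided by the description of that group through graphs in Waldhausen (1996). Its extension step adapts Moore's argument that simplicial groups have horn fillers (May, 1967, §17). Our graphs come from contiguity of simplicial maps, which Blumberg and Mandell (2013) use with increasingly fine subdivisions. The folding map resembles the corrugations of convex integration (Gromov, 1986) and the coupling layers of Dinh, Krueger and Bengio (2014). Lemma 10 is an elementary form of the deformation argument of Federer and Fleming (1960). We prove the versions that we need.

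### 1.3 Contributions and Paper Structure

Section 2 defines topological width and states the main results. Section 3 gives the lower bound by counting changes of expert along paths. Section 4 constructs the universal library. Section 5 applies both methods to the slingshot. Proofs are in the appendices.

| Question | Answer | Result |
|---|---|---|
| Least width in a nontrivial homotopy class | order $\varepsilon^{-1}(\gamma+\varepsilon)^{1-k}$ | Theorem 4 |
| Size of one library for all such classes | the same order | Theorem 5 |
| Behavior at fixed $\gamma$ as $\varepsilon\to0$ | exactly $1$, or order $1/\varepsilon$ | Theorem 7 |
| Least width after a homeomorphic slingshot | order $\varepsilon^{-1}(\gamma+\varepsilon)^{1-r}$ | Theorem 14 |

## 2 Foundational Layer: Topological Width

**Notation.** The spaces $X$ and $Y$ are finite connected simplicial complexes, linearly embedded in Euclidean spaces. The input space $X$ carries its path metric $d_X$. The output space $Y\subset\mathbb R^p$ carries the Euclidean distance, and $Y^{(k)}$ is its $k$-skeleton. We write $x_v$ for the barycentric coordinate of a point $x$ at a vertex $v$, and $\simeq$ for homotopy of maps into $Y$. Targets are continuous, and $\gamma,\varepsilon>0$.

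**Definition 1 (Width of a target).** An *expert* is a $\gamma$-Lipschitz map $g:X\to\mathbb R^p$. A finite set $\mathscr L$ of experts, called a *library*, *serves* $f$ if
$$\min_{g\in\mathscr L}|g(x)-f(x)|\le\varepsilon\qquad\text{for all }x\in X.$$
The *width* $w(f;\gamma,\varepsilon)$ is the least size of a library serving $f$. The *cell* of $g$ is the closed set $\{x:|g(x)-f(x)|\le\varepsilon\}$.

Li's width, which we denote by $w_{\rm risk}(P;\gamma,\delta)$, is the least size of an open cover in which every set has a $\gamma$-Lipschitz predictor of conditional risk at most $\delta$. Definition 1 is its small-risk value, with the experts as the predictor class.

**Proposition 2 (Agreement with risk-based width).** Let $P_f$ be the law of $(x,f(x))$, where the law of $x$ has full support. Use the loss $\ell(\hat y,y)=\min\{1,(|\hat y-y|-\varepsilon)_+\}$. Then $w_{\rm risk}(P_f;\gamma,\delta)\le w(f;\gamma,\varepsilon)$ for all $\delta>0$, with equality for all sufficiently small $\delta$.

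How small $\delta$ must be depends on $f$, and this is unavoidable. On a sphere with uniform measure, every homotopy class contains a map that is constant outside a cap of measure $\delta$. At a fixed risk level, topology therefore forces nothing.

**Definition 3 (Topological width and compression dimension).** For $f:X\to Y$, put
$$w_{\rm top}(f;\gamma,\varepsilon)=\min_{F\simeq f}w(F;\gamma,\varepsilon),\qquad k(f)=\min\{k: f\text{ is homotopic to a map into }Y^{(k)}\}.$$

By cellular approximation, $k(f)$ does not depend on the triangulation. It is zero exactly when $f$ is null-homotopic, and then $w_{\rm top}=1$.

### 2.1 The scaling law

**Theorem 4 (Sharp topology-geometry scaling).** There are $c,C,\gamma_0>0$, depending only on $X$ and $Y$, with the following property. For every $f:X\to Y$ with $k=k(f)\ge1$ and all $0<\gamma,\varepsilon\le\gamma_0$,
$$\frac{c}{\varepsilon(\gamma+\varepsilon)^{k-1}}\ \le\ w_{\rm top}(f;\gamma,\varepsilon)\ \le\ \frac{C}{\varepsilon(\gamma+\varepsilon)^{k-1}}.$$

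The experts in the upper bound can be chosen before the homotopy class is known.

**Theorem 5 (Universal library).** There is $C=C(X,Y)$ such that, for $1\le k\le\dim Y$ and $0<\gamma,\varepsilon\le1$, some library of at most $C\varepsilon^{-1}(\gamma+\varepsilon)^{1-k}$ experts serves a representative of every homotopy class with $k(f)\le k$. The representatives depend on $\gamma$ but not on $\varepsilon$.

**Remark (Manifolds and local experts).** A bi-Lipschitz change of $X$ or $Y$ only rescales $\gamma$ and $\varepsilon$ by constants. For $Y$, extend the change and its inverse to Lipschitz maps of the ambient spaces, and compose them with the experts. Both theorems therefore hold for compact connected Riemannian manifolds, with $Y$ smoothly embedded. They also hold if an expert need only be Lipschitz on its own cell, since coordinatewise extension (McShane, 1934) costs a factor $\sqrt p$ in $\gamma$.

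**Corollary 6 (Spheres).** For small $\varepsilon\le\gamma$, every map $S^m\to S^n$ that is not null-homotopic has topological width of order $\gamma^{1-n}/\varepsilon$. The constants depend only on $m,n\ge1$.

Thus the size of the degree or Hopf invariant has no effect on the order, and torsion classes cost as much as classes of infinite order.

### 2.2 The phase transition in the contraction rate

Theorem 4 concerns small $\gamma$. At an arbitrary fixed $\gamma$ there are exactly two behaviors. Let $\gamma^\star(f)$ be the infimum of the Lipschitz constants of maps homotopic to $f$.

**Theorem 7 (One expert or order $1/\varepsilon$).** If $\gamma\ge\gamma^\star(f)$, then $w_{\rm top}(f;\gamma,\varepsilon)=1$ for all $\varepsilon$. If $0<\gamma<\gamma^\star(f)$, then
$$c'/\varepsilon\le w_{\rm top}(f;\gamma,\varepsilon)\le C'/\varepsilon\qquad(0<\varepsilon\le1),$$
where $c'>0$ is independent of $\varepsilon$, and $C'$ depends only on $X$, $Y$ and $\gamma$.

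## 3 Layer 1: Lower Bounds by Counting Switches

A continuous target can move faster than its experts only by passing from one expert to another. Each switch gains at most $2\varepsilon$, and returning to an earlier expert cancels the gains made in between. In the next two statements, $X$ may be any compact geodesic space and $f$ any continuous map into $\mathbb R^p$.

**Lemma 8 (Switching).** Suppose a library serves $f$, and a path of length $T$ from $x$ to $x'$ meets $m$ of its cells. Then $|f(x)-f(x')|\le\gamma T+2m\varepsilon$.

An expert with small $\gamma$ also has a small range, so distant parts of the image need different experts. Let $\mathcal N(S,\rho)$ be the least number of sets of diameter at most $\rho$ that cover $S$.

**Proposition 9 (Image bound).** Put $R=2(\gamma\operatorname{diam}X+\varepsilon)$. If $\operatorname{diam}f(X)>2R$, then
$$w(f;\gamma,\varepsilon)\ge\frac{R}{4\varepsilon}\,\mathcal N(f(X),8R).$$

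Topology enters by preventing the image from becoming small.

**Lemma 10 (Small images compress).** There is $c_0=c_0(Y)>0$ such that every $f:X\to Y$ with $k=k(f)\ge1$ satisfies $\mathcal N(f(X),\rho)\ge c_0\rho^{-k}$ for all $\rho>0$.

**Remark (Bouquets).** Take a polygonal bouquet of $\beta_1$ loops of length $L$. Every self-map homotopic to the identity is onto. For small $\gamma$ and $\varepsilon$, Proposition 9 then gives a lower bound of order $\beta_1L/\varepsilon$. This has the form of Li's law, but it holds throughout the homotopy class and needs no assumption on cell diameters.

## 4 Layer 2: Construction of the Universal Library

**A model case.** For an integer $N$, consider the map of the torus $\mathbb R^2/\mathbb Z^2$ given by
$$y_1=d\,x_1,\qquad y_2=x_2+Ny_1.$$
It has degree $d$. Locally, $y_1=(y_2-x_2+j)/N$ for an integer $j$ modulo $N$. Suppose the router selects $j$ and a value of $y_2$ accurate to within $\varepsilon$. The remaining dependence on $x$ then has slope $1/N$. This uses $O(N/\varepsilon)$ experts, and $d$ appears in none of them.

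The general construction has two corresponding steps. The first confines all rapid variation of the target to one scalar. The second reduces the slope in the remaining directions.

### 4.1 One scalar carries all the topology

**Definition 11 (Track).** A *track* is a bounded set $E\subset X\times Y\times\mathbb R$ for which there is a constant $L$ with
$$|y-y'|\le L\big(d_X(x,x')+|s-s'|\big)\qquad\text{for all }(x,y,s),(x',y',s')\in E.$$

**Theorem 12 (Normal form).** There is a finite union $E$ of tracks, depending only on $X$ and $Y$, with the following property. For every $f:X\to Y$ there are $f_1\simeq f$ and a continuous $s:X\to\mathbb R$ such that $(x,f_1(x),s(x))\in E$ for all $x$.

Simplicial approximation must subdivide $X$ more finely as the homotopy class becomes more complicated. Here the triangulation stays fixed. On each simplex, the map moves along segments between finitely many simplicial maps, and $s$ records its position on the current segment. The segments form a finite graph, and the homotopy class is encoded by long paths in these graphs.

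### 4.2 Folding

**Theorem 13 (Folding).** Suppose $\dim Y=k\ge1$, and let $E$ be a finite union of tracks. There is $C=C(X,Y,E)$ such that for each $0<\gamma\le1$ there is a jointly continuous family $(H_s)_{s\in\mathbb R}$ of homeomorphisms of $Y$ with these properties.

1. Each $H_s$ maps every simplex of $Y$ onto itself.
2. For each $0<\varepsilon\le1$, there is a library $\mathscr L$ of size at most $C\varepsilon^{-1}(\gamma+\varepsilon)^{1-k}$ such that
$$\min_{g\in\mathscr L}|g(x)-H_s(y)|\le\varepsilon\qquad\text{for all }(x,y,s)\in E.$$

The construction folds each of $k$ output coordinates into the next, as in the model case. These $k-1$ folds cost a factor of order $1/\gamma$ each. Only the last coordinate is resolved to accuracy $\varepsilon$. The scalar $s$ is folded into the first coordinate at constant cost, which is why a universal library is as small, up to a constant, as a library for one class.

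## 5 The Metric Slingshot: The Exact Gain

A slingshot maps inputs into a fixed latent space before the experts are applied. We take the latent space to be $X$ itself and the slingshot to be a homeomorphism $\phi$. No information is lost, and the latent metric cannot be enlarged. The latent target is $f\circ\phi^{-1}$.

**Theorem 14 (Optimal slingshot).** Let $f:X\to\mathbb R^p$ be piecewise linear, with $r=\dim f(X)\ge1$. For all sufficiently small $\gamma$ and $\varepsilon$,
$$w(f;\gamma,\varepsilon)\asymp\frac1{\varepsilon^{r}},\qquad \min_{\phi\in\operatorname{Homeo}(X)}w(f\circ\phi^{-1};\gamma,\varepsilon)\asymp\frac1{\varepsilon(\gamma+\varepsilon)^{r-1}},$$
with constants depending only on $X$ and $f$. The second order is attained by a slingshot that does not depend on $\varepsilon$.

Moreover, the second lower bound holds for $w(\tilde f;\gamma,\varepsilon)$ whenever $f=\tilde f\circ\phi$ and $\tilde f$ is continuous on a compact geodesic space of diameter at most $\operatorname{diam}X$.

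The theorem covers every nonconstant target computed by a ReLU network on a polytope. Its last assertion shows that extra latent dimensions give no further gain at fixed diameter.

**Remark (Distortion).** If $\phi$ is $\lambda$-Lipschitz, composing experts with $\phi$ gives $w(f;\lambda\gamma,\varepsilon)\le w(f\circ\phi^{-1};\gamma,\varepsilon)$. Lowering the exponent of $\varepsilon$ therefore requires $\lambda$ of order at least $1/\gamma$.

## 6 Summary: From Homotopy to Width to the Slingshot

Topology forces a single factor $1/\varepsilon$ in width, together with a factor $1/(\gamma+\varepsilon)$ for each further dimension that the image cannot lose. The compression dimension is the only feature of the homotopy class that affects this order. All finer information can be placed in the router while the experts stay frozen. A homeomorphic slingshot obeys the same law, with the dimension of the image in place of the compression dimension.

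These results concern representation. Width does not charge for the router, whose complexity must be unbounded over infinitely many classes, and we give no procedure for learning it from samples. We have not determined the leading constants.

## References

- A. Berdnikov, L. Guth and F. Manin. Degrees of maps and multiscale geometry. arXiv:2207.12347, 2022.
- A. J. Blumberg and M. A. Mandell. Quantitative homotopy theory in topological data analysis. arXiv:1309.6628, 2013.
- L. Dinh, D. Krueger and Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.
- M. Farber. Topological complexity of motion planning. *Discrete Comput. Geom.* 29, 2003.
- H. Federer and W. H. Fleming. Normal and integral currents. *Ann. of Math.* 72, 1960.
- M. Gromov. Homotopical effects of dilatation. *J. Differential Geom.* 13, 1978.
- M. Gromov. *Partial Differential Relations*. Springer, 1986.
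- D. M. Kan. A combinatorial definition of homotopy groups. *Ann. of Math.* 67, 1958.
- X. Li. Structural learning theory: A metric-topology factorization approach. arXiv:2602.07974, 2026a.
- X. Li. The metric slingshot: Navigational reuse as width-optimal structural decoupling in continual learning. arXiv:2603.15412, 2026b.
- J. P. May. *Simplicial Objects in Algebraic Topology*. Van Nostrand, 1967.
- E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.
- C. P. Rourke and B. J. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.
- A. S. Schwarz. The genus of a fiber space. *Amer. Math. Soc. Transl.* (2) 55, 1966.
- F. Waldhausen. On the construction of the Kan loop group. *Doc. Math.* 1, 121–126, 1996.
- S. Xiang and H. Li. Revisiting the continuity of rotation representations in neural networks. arXiv:2006.06234, 2020.

## Appendix A. Proofs for Section 2

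We use the following standard facts about compact polyhedra (see Rourke and Sanderson, 1972, for background).

- Every continuous map is homotopic to a simplicial map on an iterated barycentric subdivision of its domain.
- A barycentric subdivision is a sequence of stellar subdivisions.
- Piecewise linear maps are Lipschitz, and are simplicial for suitable triangulations.
- Sufficiently close maps into a polyhedron are homotopic.

Appendices B and C do not depend on the results of Section 2.

### A.1 Proof of Proposition 2

If $g_1,\dots,g_K$ serve $f$, the open sets $\{|g_j-f|<\varepsilon+\delta\}$ cover $X$. On each, the loss of $g_j$ is at most $\delta$. This proves the inequality.

Conversely, suppose $w_{\rm risk}(P_f;\gamma,\delta)\le K$ for arbitrarily small $\delta<1$. Choose $K$ nonempty open sets, with repetitions if necessary, and experts $g_j^\delta$ witnessing this. Then
$$\mathbb E\min_j\ell(g_j^\delta(x),f(x))\le K\delta.$$
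Each set has positive measure, so each expert is within $\varepsilon+1$ of $f$ somewhere. The experts are therefore uniformly bounded. By Arzelà–Ascoli, they converge uniformly to experts $g_j$ along a sequence $\delta\to0$.

The continuous nonnegative function $\min_j\ell(g_j,f)$ has expectation zero. By full support it vanishes everywhere, so $w(f;\gamma,\varepsilon)\le K$. ∎

### A.2 Proof of Theorem 5

Apply Theorem 12 to $X$ and the connected complex $Y^{(k)}$. Then apply Theorem 13 to the resulting set $E$. This gives a family $H_s$ and a library of the required size, neither of which depends on $f$.

If $k(f)\le k$, deform $f$ into $Y^{(k)}$ and take $f_1,s$ from Theorem 12. The continuous map
$$F(x)=H_{s(x)}(f_1(x))$$
is served by the library and does not depend on $\varepsilon$. The points $F(x)$ and $f_1(x)$ lie in a common simplex, so the straight-line homotopy gives $F\simeq f_1\simeq f$. ∎

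### A.3 Proof of Theorem 4 and Corollary 6

The upper bound is Theorem 5. For the lower bound, let $F\simeq f$, so that $k(F)=k$. Lemma 10 with $\rho=\operatorname{diam}F(X)$ gives $\operatorname{diam}F(X)\ge c_0^{1/k}$. Hence Proposition 9 applies once $\gamma_0$ is small in terms of $X$ and $Y$. Together with Lemma 10, it gives
$$w(F;\gamma,\varepsilon)\ge\frac R{4\varepsilon}\,c_0(8R)^{-k}.$$
Since $R\le2\max(1,\operatorname{diam}X)(\gamma+\varepsilon)$, the bound follows.

For the corollary, a map into $S^n$ that misses a point is null-homotopic. Every nontrivial class therefore has $k(f)=n$. ∎

### A.4 Proof of Theorem 7

We first record a compactness statement. Suppose $F_n\simeq f$ and
$$|F_n(x)-F_n(x')|\le\gamma d_X(x,x')+\eta_n\quad\text{for all }x,x',\qquad \eta_n\to0.\tag{1}$$
A subsequence converges on a countable dense set, and the limit extends to a $\gamma$-Lipschitz map $F:X\to Y$. Applying (1) with finite nets from the dense set shows that the convergence is uniform. Hence $F\simeq f$.

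If $\gamma\ge\gamma^\star(f)$, a sequence whose Lipschitz constants tend to $\gamma^\star(f)$ satisfies (1). The limit $F$ is itself an expert, so $w_{\rm top}=1$.

Now let $\gamma<\gamma^\star(f)$. The upper bound follows from Theorem 5 with $\min(\gamma,1)$ in place of $\gamma$. If the lower bound failed, there would be maps $F_n\simeq f$ served by $K_n$ experts at accuracy $\varepsilon_n$, with $K_n\varepsilon_n\to0$. Lemma 8 along geodesics gives (1) with $\eta_n=2K_n\varepsilon_n$. Then $\gamma^\star(f)\le\gamma$, a contradiction. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 8

Any two points $a,b$ of one cell satisfy
$$|f(a)-f(b)|\le\gamma d_X(a,b)+2\varepsilon.\tag{2}$$
Parametrize the path by arc length. Let $I_1,\dots,I_m\subset[0,T]$ be the closed sets of times spent in the cells that it meets.

Put $t_0=0$. If $t_i<T$, some $I_j$ contains a sequence decreasing strictly to $t_i$, and hence contains $t_i$. Put $t_{i+1}=\max I_j>t_i$. This index $j$ cannot be chosen again, so $T$ is reached in at most $m$ steps. Summing (2) over the steps proves the lemma. ∎

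### B.2 Proof of Proposition 9

Fix a library serving $f$. Choose a maximal set $y_1,\dots,y_M\in f(X)$ with pairwise distances greater than $4R$. The closed balls of radius $4R$ around these points cover $f(X)$, so $M\ge\mathcal N(f(X),8R)$.

Since $\operatorname{diam}f(X)>2R$, for each $i$ some point of $f(X)$ is farther than $R$ from $y_i$. Follow a geodesic from a preimage of $y_i$ to a preimage of that point, and stop when $|f-y_i|$ first equals $R$. If this path meets $m_i$ cells, Lemma 8 gives
$$R\le\gamma\operatorname{diam}X+2m_i\varepsilon\le R/2+2m_i\varepsilon.$$
Thus $m_i\ge R/(4\varepsilon)$.

The images of two different paths are more than $2R$ apart. By (2), the image of a cell has diameter at most $R$. So no cell meets two paths, and there are at least $MR/(4\varepsilon)$ cells. ∎

### B.3 Proof of Lemma 10

Let $Y$ have $V\ge k+1$ vertices, put $a=1/(2V)$, and let $L$ be a Lipschitz constant for all barycentric coordinates. Draw independent numbers $\theta_v$ uniformly from $[0,a]$, one for each vertex. Call $y\in Y$ *tied* if the maximum
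$$m(y)=\max_v(y_v+\theta_v)$$
is attained by at least $k+1$ vertices.

Let $S\subset Y$ have diameter at most $\rho$, and fix $y\in S$. If $S$ contains a tied point, there are distinct vertices $v_0,\dots,v_k$ with
$$|y_{v_i}+\theta_{v_i}-y_{v_0}-\theta_{v_0}|\le2L\rho\qquad(1\le i\le k).$$
Conditioning on $\theta_{v_0}$ and taking a union bound shows that this has probability at most $V^{k+1}(4L\rho/a)^k$. Let $c_0$ be the minimum of $V^{-j-1}(a/4L)^j$ over $1\le j\le\dim Y$. If $\mathcal N(f(X),\rho)<c_0\rho^{-k}$, then for some choice of $\theta$ no point of $f(X)$ is tied.

By compactness, there is then $0<\eta<a$ such that, on $f(X)$, the $(k+1)$-st largest of the numbers $y_v+\theta_v$ is at most $m(y)-\eta$. Define $T(y)$ to have barycentric coordinates proportional to
$$\big(y_v+\theta_v-m(y)+\eta\big)_+ .$$
At least one and at most $k$ of these numbers are positive. Whenever one is positive, $y_v>1/V-\eta-a>0$. So $T$ maps $f(X)$ continuously into $Y^{(k-1)}$, and $T(y)$ lies in the smallest simplex containing $y$. The straight-line homotopy gives $f\simeq T\circ f$, contradicting $k(f)=k$. ∎

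## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 12

We identify a simplex with its nonempty vertex set, and write $|K|$ for the realization of a finite abstract complex $K$.

**Step 1: Graphs and sections.** For a simplex $\tau$, define a finite graph $\Gamma_\tau$. Its vertices are the maps $\alpha$ from $\tau$ to the vertices of $Y$ such that $\alpha(\tau)$ is a simplex. Distinct $\alpha,\beta$ are adjacent if $\alpha(\tau)\cup\beta(\tau)$ is a simplex.

Every vertex is equal or adjacent to a constant map, and the constant maps span a copy of $Y^{(1)}$. Hence $\Gamma_\tau$ is connected. For $\tau\subset\tau'$, restriction gives a simplicial map $\operatorname{res}:\Gamma_{\tau'}\to\Gamma_\tau$, which may collapse edges.

Extend each $\alpha$ affinely to $|\tau|$. For $x\in|\tau|$ and a point $\xi=(1-t)\alpha+t\beta$ of $\Gamma_\tau$, put
$$\Phi_\tau(x,\xi)=\Big((1-t)\alpha(x)+t\beta(x),\ \ \min(t,1-t)\,|\beta(x)-\alpha(x)|\Big)\in Y\times\mathbb R.$$
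This map is continuous, and
$$\Phi_{\tau'}(x,\xi)=\Phi_\tau(x,\operatorname{res}\xi)\qquad(\tau\subset\tau',\ x\in|\tau|).\tag{3}$$

The *dual cone* of $\tau\in K$ is
$$D_K(\tau)=\{x\in|K|:x_v=\max_ux_u\text{ for all }v\in\tau\}.$$
A *section* over $K$ is a family of continuous maps $\omega_\tau:D_K(\tau)\to\Gamma_\tau$ such that $\omega_\tau=\operatorname{res}\circ\,\omega_{\tau'}$ on $D_K(\tau')$ whenever $\tau\subset\tau'$. Sections restrict to subcomplexes. Sections over two subcomplexes glue if they agree over the intersection.

A section determines a map as follows. Put $\mu(x)=\frac12\max_vx_v$. Let $q(x)$ and $q^*(x)$ have barycentric coordinates proportional to $(x_v-\mu(x))_+$ and $\min(x_v,\mu(x))$, respectively. Both normalizing sums are at least $\mu(x)$, which is bounded away from zero, so both maps are Lipschitz. The closed sets
$$C_\tau=\{x:x_v\ge\mu(x)\text{ for }v\in\tau,\ \ x_v\le\mu(x)\text{ for }v\notin\tau\}$$
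cover $|K|$. For $x\in C_\tau$ we have $q(x)\in|\tau|$ and $q^*(x)\in D_K(\tau)$. Define
$$(F_\omega(x),s_\omega(x))=\Phi_\tau\big(q(x),\omega_\tau(q^*(x))\big)\qquad(x\in C_\tau).\tag{4}$$
The simplex $\{v:x_v>\mu(x)\}$ is an admissible choice of $\tau$ and is contained in every other one. By (3), the value in (4) is therefore independent of $\tau$. So $F_\omega$ and $s_\omega$ are continuous. The construction commutes with restriction to subcomplexes.

**Step 2: Sections extend over horns.** Let $\Delta=\{0,\dots,m\}$ with $m\ge1$. Write $\Delta_i=\Delta\setminus\{i\}$, $\Delta_{ij}=\Delta\setminus\{i,j\}$, and so on. Let $\Lambda$ consist of all faces except $\Delta$ and $\Delta_0$. We claim that every section $\omega$ over $\Lambda$ extends to the full simplex.

For $\tau\subset\sigma$, let $[\tau,\sigma]$ be the dual cone of $\tau$ in the simplex $\sigma$. Dividing all coordinates by the largest one identifies it with the cube $[0,1]^{\sigma\setminus\tau}$. Its facets are $[\tau\cup\{v\},\sigma]$ and $[\tau,\sigma\setminus\{v\}]$, for $v\in\sigma\setminus\tau$.

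In the rest of this step, the indices $i,j,l$ are distinct and nonzero. Put $\Gamma=\Gamma_\Delta$. Let $P_i:\Gamma\to\Gamma$ be the simplicial map that replaces the value $\alpha(i)$ by $\alpha(0)$. The maps $P_i$ are commuting idempotents. Extending a map by its value at $0$ identifies $\Gamma_{\Delta_i}$ with $P_i\Gamma$, identifies $\Gamma_{\Delta_{ij}}$ with $P_iP_j\Gamma$, and so on. Under these identifications, restriction by deleting $i$ becomes $P_i$.

We compose paths from left to right, and equalities of paths mean homotopy with fixed endpoints. Since the subgraphs above are retracts of $\Gamma$, paths in one of them that are homotopic in $\Gamma$ are homotopic in that subgraph.

The cone $D_\Lambda(\Delta_i)$ is a point. Let $a_i\in P_i\Gamma$ be its image under $\omega$. The cone $D_\Lambda(\Delta_{ij})$ is an arc, which $\omega$ maps to a path $e_{ij}$ in $P_iP_j\Gamma$ from $P_ja_i$ to $P_ia_j$. The cone $D_\Lambda(\Delta_{lij})$ is a disc made of three squares and bounded by three such arcs. Hence
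$$P_je_{li}\cdot P_le_{ij}=P_ie_{lj}.\tag{5}$$

Let $o\in\Gamma$ be a constant map, so that every $P_i$ fixes $o$. We construct paths $\pi_j$ in $P_j\Gamma$ from $o$ to $a_j$ such that
$$P_i\pi_j=P_j\pi_i\cdot e_{ij}\qquad(i<j).\tag{6}$$
Suppose $\pi_1,\dots,\pi_{j-1}$ have been chosen. For $i<j$, let $\eta_i=P_j\pi_i\cdot e_{ij}$, a path in $P_iP_j\Gamma$ from $o$ to $P_ia_j$. For $l<i<j$, the known cases of (6) and equation (5) give
$$P_l\eta_i=P_jP_i\pi_l\cdot P_je_{li}\cdot P_le_{ij}=P_iP_j\pi_l\cdot P_ie_{lj}=P_i\eta_l.\tag{7}$$
Start with any path $\pi$ in $P_j\Gamma$ from $o$ to $a_j$. For $i=1,\dots,j-1$ in turn, replace it by
$$\pi'=\eta_i\cdot(P_i\pi)^{-1}\cdot\pi.$$
This is again a path in $P_j\Gamma$ from $o$ to $a_j$, and $P_i\pi'=\eta_i$. If $l<i$ and $P_l\pi=\eta_l$, then (7) gives
$$P_l\pi'=P_l\eta_i\cdot(P_i\eta_l)^{-1}\cdot\eta_l=\eta_l.$$
The final path therefore satisfies (6), and we take it as $\pi_j$.

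Now define $\omega_\tau$ on the cube $[\tau,\Delta]$ by downward induction on the size of $\tau$. On each facet $[\tau\cup\{v\},\Delta]$, prescribe $\operatorname{res}\circ\,\omega_{\tau\cup\{v\}}$. On each facet $[\tau,\Delta_i]$ with $i\ne0$, prescribe the given section. These prescriptions agree on overlaps, by the induction hypothesis and the compatibility over $\Lambda$.

If $0\notin\tau$, the facet $[\tau,\Delta_0]$ is the only one not prescribed. The cube retracts onto the union of its other facets, which gives an extension.

If $0\in\tau$, the whole boundary is prescribed, and we proceed by the dimension of the cube.

- In dimension zero, $\tau=\Delta$. Use the point $o$.
- In dimension one, $\tau=\Delta_i$. Use the path $\pi_i$.
- In dimension two, $\tau=\Delta_{ij}$ with $i<j$. The boundary loop is $P_j\pi_i\cdot e_{ij}\cdot(P_i\pi_j)^{-1}$, which is null-homotopic by (6).
- In dimension at least three, an extension exists because the higher homotopy groups of a graph vanish.

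This proves the claim.

**Step 3: Undoing subdivisions.** Say that a triangulation of $X$ *represents* $f$ if it has a section $\omega$ with $F_\omega\simeq f$.

Some iterated barycentric subdivision represents $f$. Indeed, take a simplicial map $\alpha\simeq f$ on such a subdivision, and let $\omega_\tau$ be constant with value $\alpha|_\tau$. Then $F_\omega=\alpha\circ q$, and $q$ is homotopic to the identity along straight lines.

It remains to show that $K$ represents $f$ whenever a stellar subdivision $K'$ of $K$ does. Suppose $K'$ subdivides a simplex $\sigma$ of positive dimension, with new vertex $b$. Its simplices are the $\tau\in K$ not containing $\sigma$, together with the sets $\tau\cup\{b\}$ for which $\sigma\not\subset\tau$ and $\tau\cup\sigma\in K$. In the second case $\tau$ may be empty. Form the abstract complex
$$W=K'\cup\{\tau,\ \tau\cup\{b\}:\ \sigma\subset\tau\in K\},$$
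which contains both $K$ and $K'$.

Build $W$ from $K'$ by adding the pairs $\tau,\tau\cup\{b\}$ in order of increasing size. For $v\in\tau$, the face $(\tau\setminus\{v\})\cup\{b\}$ is already present. It lies in $K'$ if $v\in\sigma$, and was added earlier otherwise. Each addition thus fills a horn, with $b$ in the role of $0$. Consequently $|K'|$ is a deformation retract of $|W|$. By Step 2, a section over $K'$ representing $f$ extends to a section $\omega$ over $W$.

Let $\kappa:|W|\to X$ be affine on simplices, fix the old vertices, and send $b$ to the subdivision point in $|\sigma|$. It restricts to the given identifications of both $|K'|$ and $|K|$ with $X$. The maps $F_\omega$ and $f\circ\kappa$ are homotopic on $|K'|$, hence on $|W|$, and hence on $|K|$. So $K$ represents $f$.

It follows that the original triangulation of $X$ represents every $f$.

**Step 4: The tracks.** Take a simplex $\tau$ of the original triangulation and an ordered pair $\alpha,\beta$ of equal or adjacent vertices of $\Gamma_\tau$. Put $v(x)=\beta(q(x))-\alpha(q(x))$ and
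$$E_{\tau,\alpha,\beta}=\big\{\big(x,\ \alpha(q(x))+tv(x),\ t|v(x)|\big):x\in C_\tau,\ 0\le t\le\tfrac12\big\}.$$
Let $E$ be the union of these finitely many bounded sets. By (4), it contains $(x,F_\omega(x),s_\omega(x))$ for every section $\omega$ and every $x$.

For two points of one such set, write $v=v(x)$, $v'=v(x')$, $s=t|v|$ and $s'=t'|v'|$. Then
$$|tv-t'v'|\le\big|s-t'|v|\big|+t'|v-v'|\le|s-s'|+2t'|v-v'|\le|s-s'|+|v-v'|.$$
Since $\alpha\circ q$ and $v$ are Lipschitz on $C_\tau$, each set is a track. Taking $f_1=F_\omega$ and $s=s_\omega$ for a section from Step 3 completes the proof. ∎

### C.2 Proof of Theorem 13

**Step 1: Coordinates.** Let $Y'$ be the barycentric subdivision of $Y$. Map $Y'$ simplicially to the simplex $\{z\in\mathbb R^k:z\ge0,\ \|z\|_1\le1\}$ by sending the barycenter of each $j$-simplex to $e_j$, where $e_0=0$. Compose with the bi-Lipschitz map $z\mapsto z\|z\|_1/\|z\|_\infty$, which fixes $0$ and takes this simplex onto $Q=[0,1]^k$. Call the composite $\chi:Y\to Q$.

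The map $\chi$ is Lipschitz. There is also a constant $B$ such that
$$|y-y'|\le B\|\chi(y)-\chi(y')\|_\infty\quad\text{whenever }y,y'\text{ lie in one simplex of }Y'.\tag{8}$$
The image of a simplex of $Y'$ is either $Q$ or an intersection of some of the subsets $\{z_i=0\}$ and $\{\max_iz_i=1\}$ of $Q$. Since there are finitely many tracks, we may choose $A>0$ such that on each of them
$$\|\chi(y)-\chi(y')\|_\infty\le A\big(d_X(x,x')+|s-s'|\big).\tag{9}$$

**Step 2: The homeomorphisms.** Put $N=\max\{4,\,26AB\sqrt p/\gamma\}$. Let $\zeta(t)=\operatorname{dist}(t,2\mathbb Z)$. This function takes values in $[0,1]$ and is an isometry on each interval $[m,m+1]$, $m\in\mathbb Z$. For $z\in Q$ and $s\in\mathbb R$, define $u_1,\dots,u_k\in[-2,2]$ by
$$u_1=3z_1-2+\zeta(6As),\qquad u_{i+1}=3z_{i+1}-2+\zeta(Nu_i).$$
Writing $\bar u=\min\{1,\max\{0,u\}\}$, set
$$h_s(z)_i=(1-1/N)\,\bar u_i+z_i/N.$$

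Fix $s,z_1,\dots,z_{i-1}$. Then $h_s(z)_i$ is continuous and strictly increasing in $z_i$. It equals $0$ at $z_i=0$, where $u_i\le-1$, and equals $1$ at $z_i=1$, where $u_i\ge1$. So $h_s$ is a homeomorphism of $Q$ that maps each facet onto itself. In particular, it maps $\chi(\sigma)$ onto itself for every simplex $\sigma$ of $Y'$.

Define $H_s=(\chi|_\sigma)^{-1}\circ h_s\circ\chi$ on $\sigma$. These definitions agree on common faces. They give a jointly continuous family of homeomorphisms with property 1.

**Step 3: The main estimate.** If $\varepsilon\ge\gamma$, an $\varepsilon$-net of $Y$ provides $O(\varepsilon^{-k})$ constant experts, which proves property 2. Assume from now on that $\varepsilon<\gamma$.

For $(x,y,s)\in E$, put $z=\chi(y)$ and compute $u$ as above. Divide $E$ into classes by recording:

- a track containing the triple, and a simplex of $Y'$ containing $y$;
- the integers $\lfloor6As\rfloor,\lfloor Nu_1\rfloor,\dots,\lfloor Nu_{k-1}\rfloor$;
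- the integer $\lfloor4B\sqrt p\,u_k/\varepsilon\rfloor$.

Since $s$ is bounded on $E$, there are $O(N^{k-1}/\varepsilon)=O(\varepsilon^{-1}(\gamma+\varepsilon)^{1-k})$ classes.

Take two triples in one class. Write $d=d_X(x,x')$, $Z=\|z-z'\|_\infty$ and $U=\|u-u'\|_\infty$. The definition of $u_1$, the isometry property of $\zeta$, and (9) give
$$6A|s-s'|\le U+3Z\le U+3Ad+3A|s-s'|.$$
Thus $3A|s-s'|\le U+3Ad$. Substituting in (9) yields
$$3Z\le U+6Ad.\tag{10}$$
For $i<k$, the definition of $u_{i+1}$ gives in the same way
$$N|u_i-u_i'|\le U+3Z\le2U+6Ad.$$
Hence $U\le|u_k-u_k'|+(2U+6Ad)/N$. Since $N\ge4$,
$$U\le2|u_k-u_k'|+12Ad/N.$$
Using (10) once more,
$$\|h_s(z)-h_{s'}(z')\|_\infty\le U+Z/N\le2U+2Ad/N\le4|u_k-u_k'|+26Ad/N.$$
The points $H_s(y)$ and $H_{s'}(y')$ lie in one simplex of $Y'$. By (8), the choice of $N$, and the last recorded integer,
$$|H_s(y)-H_{s'}(y')|\le\frac{\varepsilon+\gamma d_X(x,x')}{\sqrt p}.\tag{11}$$

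**Step 4: The experts.** For each nonempty class $S$, define $g^S:X\to\mathbb R^p$ by McShane's formula
$$g^S_j(x)=\inf_{(x',y',s')\in S}\Big(H_{s'}(y')_j+\frac{\gamma}{\sqrt p}\,d_X(x,x')\Big),\qquad1\le j\le p,$$
where $j$ indexes Euclidean coordinates. Each coordinate is $\gamma/\sqrt p$-Lipschitz, so $g^S$ is an expert. For $(x,y,s)\in S$, inequality (11) gives
$$H_s(y)_j-\varepsilon/\sqrt p\le g_j^S(x)\le H_s(y)_j.$$
Therefore $|g^S(x)-H_s(y)|\le\varepsilon$, and these experts form the required library. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 14

Triangulate $X$ and the connected polyhedron $Y=f(X)$ so that $f$ is simplicial.

**Width before the slingshot.** Constant experts give $w(f;\gamma,\varepsilon)=O(\varepsilon^{-r})$. Some $r$-simplex $\sigma$ of $X$ is mapped injectively, so $|f(x)-f(x')|\ge\lambda d_X(x,x')$ on $\sigma$ for some $\lambda>0$. If $\gamma\le\lambda/2$, then by (2) each cell meets $\sigma$ in a set of diameter at most $4\varepsilon/\lambda$. Covering $\sigma$ requires $\Omega(\varepsilon^{-r})$ such sets.

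**Lower bound after the slingshot.** If $f=\tilde f\circ\phi$, the image of $\tilde f$ contains $Y$. It therefore has diameter at least $\operatorname{diam}Y$, and covering numbers $\Omega(\rho^{-r})$. Proposition 9, applied on the latent space, gives
$$w(\tilde f;\gamma,\varepsilon)=\Omega(R^{1-r}/\varepsilon),\qquad R\le2(\gamma\operatorname{diam}X+\varepsilon).$$
This is the claimed bound, and it includes the case $\tilde f=f\circ\phi^{-1}$.

**Upper bound after the slingshot.** Since $f$ is Lipschitz, $\{(x,f(x),0):x\in X\}$ is a track. Theorem 13 gives a homeomorphism $H=H_0$ of $Y$, independent of $\varepsilon$, with
$$w(H\circ f;\gamma,\varepsilon)=O\big(\varepsilon^{-1}(\gamma+\varepsilon)^{1-r}\big).$$
It remains to lift $H$ to $X$.

Put $y=f(x)$, so that $y_v=\sum_{f(u)=v}x_u$ in barycentric coordinates. Define
$$\psi(x)_u=x_u\,\frac{H(y)_{f(u)}}{y_{f(u)}},$$
with value zero when $y_{f(u)}=0$. The map $H$ takes every simplex onto itself, so $H(y)$ and $y$ have the same nonzero coordinates. Hence the numbers $\psi(x)_u$ sum to one and have the same support as $x$. They define a point of $X$, and $f(\psi(x))=H(f(x))$.

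Each coordinate of $\psi$ is continuous where $y_{f(u)}>0$. At the other points, continuity follows from $0\le\psi(x)_u\le H(y)_{f(u)}$. The same formula with $H^{-1}$ in place of $H$ gives a continuous inverse. So $\phi=\psi^{-1}$ is a homeomorphism of $X$, and $f\circ\phi^{-1}=H\circ f$ has the required width. ∎
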